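\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\sumi}{\sum_{i=1}^n}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[Ordinal Agreement of Informations]{Ordinal Agreement of Informations at One Weight Vector Characterizes Bregman Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Bregman divergence makes the Jensen gap of a weighted data set equal to its mean divergence from the centroid. Chodrow proved that no other divergence does so for all weights and all data. We show that one weight vector suffices and that equality can be replaced by agreement in order. Fix $n\geq 3$ positive weights, and suppose that the mean divergence is some nondecreasing function of the Jensen gap. Then, with no regularity assumption, the divergence is a constant multiple of the Bregman divergence at every pair that the data can test. The only exception is that of three equally weighted points on a line, with a generator of one of the six types that Morris found for exponential families with quadratic variance function. We find all solutions in that case. For $n\geq4$ monotonicity can be dropped, and for $n=2$ the characterization fails for every generator.
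\end{abstract}

\maketitle

\section{Introduction}

Let $\cC$ be a convex set with more than one point. Working in its affine hull, we take $\cC\subseteq\R^\ell$ to have nonempty interior $\cC_*$, so that $\ell$ is the dimension of $\cC$. Throughout, the \emph{generator} $\phi:\cC\to\R$ is strictly convex, and is differentiable (hence $C^1$) on $\cC_*$. Its Bregman divergence \cite{bregman} is
\begin{align}
 d_\phi(\vx,\vy)=\phi(\vx)-\phi(\vy)-\nabla\phi(\vy)^T(\vx-\vy),\qquad \vx\in\cC,\ \vy\in\cC_*.
\end{align}
Three examples will recur:
\begin{itemize}
\item The squared Euclidean distance, generated by $\phi(\vx)=\|\vx\|^2$.
\item The Kullback--Leibler (KL) divergence, generated by the negative entropy on a probability simplex.
\item The Itakura--Saito divergence $x/y-1-\log(x/y)$, generated by $\phi(x)=-\log x$ on $(0,\infty)$.
\end{itemize}

Several properties single out Bregman divergences. Under regularity conditions, they are the losses whose expectation is always minimized at the mean \cite{bgw}. Up to a change of variables, they are the continuous losses with a clean bias--variance decomposition \cite{heskes}. Their expected values about the mean are Jensen gaps, which Hu and Wang \cite{huwang} characterize for real random variables by an additive between-group and within-group decomposition. The result closest to ours is that of Chodrow \cite[Theorem 1]{chodrow}: if the mean divergence from the centroid equals the Jensen gap of $\phi$ for every weighted data set, then the divergence is $d_\phi$.

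Each of these results uses distributions with varying weights, and the last three assume an exact identity. In practice the weights are often fixed, for instance by the sample size, and an information measure is often used only to rank data sets. Ordinal hypotheses are familiar in inequality measurement, where Shorrocks \cite{shorrocks} characterized decomposable indices up to increasing transformations.

In this paper we determine, for every generator and every single weight vector with at least three entries, all divergences that rank data sets consistently with the Jensen gap. Apart from one explicit family, they are the multiples of $d_\phi$. Chodrow's theorem follows as a corollary.

\section{Two Informations and Their Rankings}

A \emph{weight vector} $\mu$ has $n\geq2$ positive entries that sum to one. A \emph{data set} is a tuple $\mX=(\vx_1,\ldots,\vx_n)$, and its \emph{centroid} is $\vy=\sumi\mu_i\vx_i$. Unless we say otherwise, data sets lie in $\cC_*^n$. A \emph{divergence} is a function $d:\cC\times\cC_*\to[0,\infty)$ with $d(\vx,\vy)=0$ exactly when $\vx=\vy$. It need not be continuous or even measurable.

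\begin{definition}[The Two Informations \cite{bmdg,chodrow}]
The \emph{Jensen gap information} and the \emph{divergence information} are
\begin{align}
 I_\phi(\mu,\mX)=\sumi\mu_i\phi(\vx_i)-\phi(\vy),\qquad
 I_d(\mu,\mX)=\sumi\mu_i d(\vx_i,\vy).
\end{align}
We use the second formula also for functions $d$ that are not divergences.
\end{definition}

\begin{lemma}[Equality for Bregman Divergences \cite{bmdg}]\label{lm:bregman}
If $d=d_\phi$, then $I_d=I_\phi$.
\end{lemma}

This holds because $\sumi\mu_i(\vx_i-\vy)=0$. We ask for much less than equality.

\begin{definition}[Consistency]
The pair $(\phi,d)$ is \emph{order-consistent at $\mu$} if, for all data sets $\mX$ and $\mX'$,
\begin{align}
 I_\phi(\mu,\mX)\leq I_\phi(\mu,\mX')\quad\Longrightarrow\quad I_d(\mu,\mX)\leq I_d(\mu,\mX').
\end{align}
It is \emph{tie-consistent at $\mu$} if this holds with both inequalities replaced by equalities.
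\end{definition}

Let $J$ be the range of $I_\phi(\mu,\cdot)$. Tie-consistency says that $I_d=F(I_\phi)$ for some function $F:J\to[0,\infty)$, which we call the \emph{link}. Necessarily $F(0)=0$. Order-consistency says that the link exists and is nondecreasing.

At fixed weights, some values of $d$ may never enter $I_d$.

\begin{definition}[Visibility]
For $\vy\in\cC_*$, let $V_\vy$ be the set of entries of data sets with centroid $\vy$. The pair $(\vx,\vy)$ is \emph{visible} if $\vx\in V_\vy$.
\end{definition}

With $m=\min_i\mu_i$, we have
\begin{align}\label{eq:visible}
 V_\vy=\Big\{\vx\in\cC_*\;:\;\vy-\tfrac{m}{1-m}(\vx-\vy)\in\cC_*\Big\}.
\end{align}
Indeed, if $\vx=\vx_i$, the weighted mean of the other entries is $\vy-\frac{\mu_i}{1-\mu_i}(\vx-\vy)$, and the point in \eqref{eq:visible} lies between that mean and $\vy$. Conversely, we can give $\vx$ the weight $m$ and put all other entries at that point. Thus $V_\vy$ is an open convex neighborhood of $\vy$, and all pairs are visible when $\cC=\R^\ell$. Consistency at $\mu$ places no constraint on $d$ at pairs that are not visible.

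Consistency does not always force $d$ to be a multiple of $d_\phi$. Three real numbers with sum zero satisfy $\sum v_i^4=\frac12(\sum v_i^2)^2$. So for three equally weighted real points, $d(x,y)=(x-y)^4$ has the link $\frac32s^2$ with respect to the variance. This example belongs to a larger family.

\begin{definition}[Morris Generator]
We call $\phi$ a \emph{Morris generator} if $\ell=1$ and, for some constants $a,b,c$,
\begin{align}\label{eq:riccati}
 \phi''=a(\phi')^2+b\phi'+c\quad\text{on }\cC_*.
\end{align}
\end{definition}

Up to an affine change of variable, a positive factor, an added affine function and restriction of the domain, the Morris generators are
\begin{align*}
 x^2,\qquad e^x,\qquad -\log x,\qquad \log(1+e^x),\qquad -\log(1-e^x),\qquad -\log\cos x.
\end{align*}
They correspond to the cumulant functions of the normal, Poisson, gamma, binomial, negative binomial and hyperbolic secant families \cite{morris}. Our proofs use only \eqref{eq:riccati}.

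Let $\phi$ be a Morris generator and let $\mu=(\frac13,\frac13,\frac13)$. Define $\Phi$ by
\begin{align}
 \Phi''(s)=e^{-3as},\qquad \Phi(0)=\Phi'(0)=0.
\end{align}
For a triple $\mX=(x_1,x_2,x_3)$, write $p_i=\phi'(x_i)$, $r_i=\phi''(x_i)$ and $s=I_\phi(\mu,\mX)$, and put
\begin{align}
 R(\mX)=\Phi'(s)\,r_1+\tfrac13\Phi''(s)(p_1-p_2)(p_1-p_3).
\end{align}
At visible pairs, define
\begin{align}\label{eq:q}
 q_\phi(x,y)=\int_y^x(x-t)\,R\Big(t,\frac{3y-t}{2},\frac{3y-t}{2}\Big)\,dt.
\end{align}

\begin{lemma}[Exceptional Divergences]\label{lm:exception}
In this setting, $q_\phi(x,y)>0$ at visible pairs with $x\neq y$, and $I_{q_\phi}=\Phi(I_\phi)$.
\end{lemma}

\begin{proof}
Fix $y$ and write $q=q_\phi(\cdot,y)$. Then $q(y)=q'(y)=0$, and $q''(x)=R(x,z,z)$ with $z=(3y-x)/2$. This is positive for $x\neq y$, which proves the first claim.

The triples with centroid $y$ form an open convex subset of a plane. The operators $\partial_{ij}=\partial/\partial x_i-\partial/\partial x_j$ are tangent to this plane, and $\partial_{ij}s=(p_i-p_j)/3$. Put $\Pi=(p_1-p_2)(p_1-p_3)(p_2-p_3)$. Then
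\begin{align*}
 3\,\partial_{23}R=\Phi''(s)\big[r_1(p_2-p_3)+r_2(p_3-p_1)+r_3(p_1-p_2)\big]+\tfrac13\Phi'''(s)\Pi.
\end{align*}
By \eqref{eq:riccati} the bracket equals $a\Pi$, so $\partial_{23}R=0$. Hence $R(\mX)=q''(x_1)$ for every triple with centroid $y$.

Let $H=\Phi(s)-\frac13\sum_i q(x_i)$. We have
$\partial_{12}\partial_{13}H=\frac13R-\frac13q''(x_1)=0$.
By symmetry, $\partial_{12}\partial_{23}H=\partial_{13}\partial_{23}H=0$. Since $\partial_{23}=\partial_{13}-\partial_{12}$, all second derivatives of $H$ along the plane vanish. The value and first derivatives of $H$ vanish at $(y,y,y)$, so $H=0$.
\end{proof}

For $\phi(x)=x^2$, formula \eqref{eq:q} gives $q_\phi(x,y)=\frac13(x-y)^4$. For $\phi(x)=-\log x$ it gives
\begin{align*}
 q_\phi(x,y)=\tfrac13\Big(t-\tfrac{t^2}{2}+\tfrac{t^3}{3}-\log(1+t)\Big),\qquad t=\frac xy-1.
\end{align*}
When $a=0$, the identity in Lemma~\ref{lm:exception} is an instance of the three-body functional equation solved by Buchstaber and Perelomov \cite{bp}. That equation corresponds to a prescribed quadratic link and a single centroid. In our problem the link is unknown and the centroid varies. We now show that Lemmas~\ref{lm:bregman} and~\ref{lm:exception} account for every order-consistent pair when $n\geq3$.

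\section{Main Result}

\begin{theorem}\label{thm:main}
Fix a generator $\phi$ and a weight vector $\mu$ with $n$ entries, and let $d$ be a divergence. Call $(\phi,\mu)$ \emph{exceptional} if $\mu=(\frac13,\frac13,\frac13)$ and $\phi$ is a Morris generator.
\begin{enumerate}
\item If $n\geq4$, then $(\phi,d)$ is tie-consistent at $\mu$ if and only if, for some $\alpha>0$, $d=\alpha d_\phi$ at all visible pairs.
\item If $n=3$ and $(\phi,\mu)$ is not exceptional, then $(\phi,d)$ is order-consistent at $\mu$ if and only if, for some $\alpha>0$, $d=\alpha d_\phi$ at all visible pairs.
\item If $(\phi,\mu)$ is exceptional, then $(\phi,d)$ is order-consistent at $\mu$ if and only if $d=\alpha d_\phi+\beta q_\phi$ at all visible pairs, for constants such that $\alpha s+\beta\Phi(s)$ is nondecreasing on $J$. All $\alpha,\beta\geq0$ with $\alpha+\beta>0$ occur. If $\beta\neq0$, then $d$ is not the Bregman divergence of any generator.
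\item If $n=2$, there is a divergence whose link is $s^2$. It is order-consistent with $\phi$ at $\mu$, but is not a multiple of $d_\phi$ at the visible pairs.
\end{enumerate}
\end{theorem}

In particular, if $I_d=I_\phi$ at a single weight vector with $n\geq3$, then $d=d_\phi$ at all visible pairs, with no exceptions. Letting the smallest weight tend to zero removes the restriction to visible pairs.

\begin{corollary}\label{cor:all}
Let $\mu^{(1)},\mu^{(2)},\ldots$ be weight vectors whose entries are at most $\frac12$ and whose smallest entries tend to zero. Suppose that $(\phi,d)$ is order-consistent at each $\mu^{(k)}$, where data sets may now have entries anywhere in $\cC$ provided their centroid is in $\cC_*$. Then $d=\alpha d_\phi$ on all of $\cC\times\cC_*$ for some $\alpha>0$.
\end{corollary}

The corollary applies to unweighted samples of growing size, and also to weighted triples. If $I_d=I_\phi$, then $\alpha=1$, and we recover \cite[Theorem 1]{chodrow}.

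To prove the theorem, we first show that the link near zero determines $d$. We then find the link near zero through a sequence of lemmas. Fix $\mu$, write $I(\mX)=I_\phi(\mu,\mX)$, and let $P_\vy$ be the set of data sets with centroid $\vy$. This set is convex and open in an affine subspace. On it, $I$ is $C^1$ and strictly convex, and vanishes only at the constant data set.

For nonconstant $\mX\in P_\vy$, define the \emph{dilation} $\mX^t=(\vy+t(\vx_i-\vy))_{i=1}^n$. It lies in $P_\vy$ for $0\leq t<t_0$, for some $t_0>1$. The function $t\mapsto I(\mX^t)$ is convex, zero at $t=0$ and positive afterwards, so its derivative is positive for $t>0$. It follows that $J=[0,M)$ with $0<M\leq\infty$. Moreover, every $s\in(0,M)$ is attained by a data set with pairwise distinct entries: dilate a data set attaining $s$, perturb it, and contract it.

For $0<s\leq\infty$, let $P_\vy(s)=\{\mX\in P_\vy:I(\mX)<s\}$, and let $W_\vy(s)$ be the set of entries of its members. The set $W_\vy(s)$ is a union of $n$ open convex sets containing $\vy$, so it is open and connected. Also $W_\vy(\infty)=V_\vy$.

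We use the classical fact that a function which is additive and bounded below near the origin of $\R^\ell$ is linear near the origin \cite{kuczma}. The first half of the next proof is a local form of the argument in \cite{chodrow}.

\begin{lemma}\label{lm:continuation}
Let $n\geq3$ and let $(\phi,d)$ have link $F$. Let $d_0$ be a function on visible pairs such that each $d_0(\cdot,\vy)$ is $C^1$, with value and gradient zero at $\vy$. Suppose that $I_{d_0}=F_0(I)$ for a function $F_0$ on $J$. If $F=F_0$ on some interval $[0,\epsilon)$ with $\epsilon>0$, then $d=d_0$ at all visible pairs.
\end{lemma}

\begin{proof}
We claim that if $F=F_0$ on $J\cap[0,s)$, then $e=d(\cdot,\vy)-d_0(\cdot,\vy)$ vanishes on $W_\vy(s)$. We have $\sumi\mu_ie(\vx_i)=0$ on $P_\vy(s)$. Fix $\mX\in P_\vy(s)$ and put
\begin{align}\label{eq:delta}
 \delta_i(\vh)=\mu_i\big[e(\vx_i+\vh/\mu_i)-e(\vx_i)\big].
\end{align}
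For distinct $i,j,k$ and small $\vh,\vh'$,
\begin{align*}
 \delta_i(\vh+\vh')+\delta_j(-\vh)+\delta_k(-\vh')=0.
\end{align*}
Setting $\vh'=0$ gives $\delta_j(-\vh)=-\delta_i(\vh)$, and setting $\vh=0$ gives $\delta_k(-\vh')=-\delta_i(\vh')$. So $\delta_i$ is additive near the origin. It is bounded below there because $d\geq0$, so it is linear there. Thus $e$ is locally affine on the connected set $W_\vy(s)$, and hence affine. Now $d(\cdot,\vy)=d_0(\cdot,\vy)+e$ is differentiable at $\vy$, where it attains its minimum value zero. So the value and gradient of $e$ vanish at $\vy$, and the claim follows.

Suppose that $F\neq F_0$, and let $s_*=\inf\{s\in J:F(s)\neq F_0(s)\}$. Then $0<s_*<M$. Choose $\mX$ with pairwise distinct entries and $I(\mX)=s_*$, and let $\vy$ be its centroid. Since $n\geq3$, replacing all entries other than $\vx_i$ by their weighted mean strictly lowers $I$. Hence every $\vx_i$ lies in the open set $W_\vy(s_*)$, and so do the entries of $\mX^t$ for $t$ near $1$. By the claim, $F=F_0$ at the values $I(\mX^t)$ for these $t$. These values fill a neighborhood of $s_*$, a contradiction. So $F=F_0$ on $J$, and the claim with $s=\infty$ finishes the proof.
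\end{proof}

\begin{lemma}\label{lm:four}
If $n\geq4$, every link is linear near zero.
\end{lemma}

\begin{proof}
Fix $\vy\in\cC_*$ and $\vv\neq0$. For small $t,t'\geq0$, let
\begin{align*}
 \mX(t,t')=\Big(\vy+\frac{t\vv}{\mu_1},\ \vy-\frac{t\vv}{\mu_2},\ \vy+\frac{t'\vv}{\mu_3},\ \vy-\frac{t'\vv}{\mu_4},\ \vy,\ldots,\vy\Big).
\end{align*}
The centroid is $\vy$, and $d(\vy,\vy)=0$. So each of the two informations of $\mX(t,t')$ is the sum of its values at $\mX(t,0)$ and $\mX(0,t')$. Both $I(\mX(t,0))$ and $I(\mX(0,t'))$ take all small nonnegative values. Thus $F(s+s')=F(s)+F(s')$ for all small $s,s'\geq0$. As $F\geq0$, it is monotone near zero, and hence linear there.
\end{proof}

In Lemmas~\ref{lm:regular}--\ref{lm:morris} we assume that $n=3$ and that the link $F$ exists and is nondecreasing. We may permute the entries together with their weights. Write $p=\nabla\phi$ and, for a given centroid $\vy$,
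\begin{gather*}
 D=d(\cdot,\vy),\qquad \vw(\vx,\vz)=\frac{\vy-\mu_1\vx-\mu_2\vz}{\mu_3},\qquad u(\vx,\vz)=I\big(\vx,\vz,\vw(\vx,\vz)\big).
\end{gather*}
Then
\begin{gather}
 \mu_1D(\vx)+\mu_2D(\vz)+\mu_3D(\vw)=F(u(\vx,\vz)),\label{eq:fe}\\
 \nabla_\vx u=\mu_1\big(p(\vx)-p(\vw)\big),\qquad \nabla_\vz u=\mu_2\big(p(\vz)-p(\vw)\big).\label{eq:du}
\end{gather}
Strict convexity makes $p$ injective. The next proof adapts the standard method of gaining regularity by integrating a functional equation \cite{jarai}. Monotonicity of $F$ compensates for the fact that $u$ is only $C^1$.

\begin{lemma}\label{lm:regular}
The function $D$ is $C^1$ on $V_\vy$. The link $F$ is continuous on $[0,M)$ and $C^1$ on $(0,M)$.
\end{lemma}

\begin{proof}
\emph{Continuity.} Let $\vx_0\in V_\vy$, occurring without loss of generality as a first entry. On the triples in $P_\vy$ with first entry $\vx_0$, the strictly convex function $I$ takes an interval of values. Choose such a triple $\mX$ for which $F$ is continuous at $I(\mX)$. Define $\delta_i$ as in \eqref{eq:delta}, with $D$ in place of $e$. Since the terms on the left of \eqref{eq:fe} are nonnegative and the right side is bounded near $\mX$, each $\delta_i$ is bounded near the origin. By \eqref{eq:fe}, $\sum_i\delta_i(\vh_i)\to0$ as the $\vh_i$ tend to zero with $\sum_i\vh_i=0$. Apply this to $(2\vh,-\vh,-\vh)$, $(\vh,-\vh,0)$ and $(\vh,0,-\vh)$. Subtracting the last two from the first gives $\delta_1(2\vh)-2\delta_1(\vh)\to0$. So the finite number $L=\limsup_{\vh\to0}|\delta_1(\vh)|$ satisfies $L=2L$, and $D$ is continuous at $\vx_0$. The identity
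\begin{align}\label{eq:dilate}
 F(I(\mX^t))=I_d(\mu,\mX^t),
\end{align}
applied to all nonconstant triples, now shows that $F$ is continuous on $[0,M)$.

\emph{Differentiability.} Choose $(\vx_0,\vz_0,\vw_0)\in P_\vy$ with $\vz_0\neq\vw_0$. By \eqref{eq:du}, some partial derivative of $u$ in $\vz$, say $\partial u/\partial z^1$, is nonzero at $(\vx_0,\vz_0)$. Take a small open box $U\times Z$ about this point on which that derivative is nonzero and $u$ takes values in a compact interval $T\subset(0,M)$. Let $\eta$ be smooth with compact support in $Z$ and integral one. By \eqref{eq:fe}, for $\vx\in U$,
\begin{align*}
 \mu_1D(\vx)=\int F(u(\vx,\vz))\eta(\vz)\,d\vz-\mu_2\int D(\vz)\eta(\vz)\,d\vz-\mu_3\int D(\vw(\vx,\vz))\eta(\vz)\,d\vz.
\end{align*}
The second integral is constant. The third is smooth in $\vx$, as one sees by making $\vw$ the variable of integration.

Call the first integral $A(\vx)$. By mollification, choose smooth nondecreasing functions $F_k$ converging uniformly to $F$ on $T$, and let $A_k$ be the corresponding integrals. Then $A_k\to A$ uniformly. Replacing the variable $z^1$ by $s=u(\vx,\vz)$ gives
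\begin{align*}
 \nabla A_k(\vx)=\int F_k'(u)\,\nabla_\vx u\;\eta(\vz)\,d\vz=\int_T K(\vx,s)F_k'(s)\,ds.
\end{align*}
Here $K$ is the integral of $\eta\,\nabla_\vx u/|\partial u/\partial z^1|$ over the remaining coordinates of $\vz$. It does not depend on $k$. It is continuous on $U\times T$, because the substitution is a $C^1$ diffeomorphism and $\eta$ has compact support in $Z$. The functions $F_k'$ are nonnegative and their integrals over $T$ are bounded. So the $\nabla A_k$ are uniformly bounded and equicontinuous near $\vx_0$. By the Arzel\`a--Ascoli theorem, $A$ is $C^1$ near $\vx_0$, and therefore so is $D$. Finally, \eqref{eq:dilate} shows that $F$ is $C^1$ on $(0,M)$.
\end{proof}

Write $E=\nabla D$ and $f=F'$. Differentiating \eqref{eq:fe} along $P_\vy$ gives, for every nonconstant $\mX\in P_\vy$ and all $i,j$,
\begin{align}\label{eq:chord}
 E(\vx_i)-E(\vx_j)=f(I(\mX))\big(p(\vx_i)-p(\vx_j)\big).
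\end{align}

\begin{lemma}\label{lm:dimension}
If $\ell\geq2$, then $f$ is constant on some interval $(0,\epsilon)$.
\end{lemma}

\begin{proof}
Fix $\vy$ and a ball $B\subset\cC_*$ about it such that $\vw(\vx,\vz)\in\cC_*$ for all $\vx,\vz\in B$. For $\vz\in B\setminus\{\vy\}$, put $\sigma(\vz)=f(u(\vy,\vz))$ and $\vv(\vz)=p(\vz)-p(\vy)\neq0$. By \eqref{eq:chord}, $E(\vz)-E(\vy)=\sigma(\vz)\vv(\vz)$. So for $\vz\neq\vz'$,
\begin{align*}
 \sigma(\vz)\vv(\vz)-\sigma(\vz')\vv(\vz')=E(\vz)-E(\vz')=f(u(\vz,\vz'))\big(\vv(\vz)-\vv(\vz')\big).
\end{align*}
If $\vv(\vz)$ and $\vv(\vz')$ are linearly independent, this gives $\sigma(\vz)=\sigma(\vz')$. If they are parallel, choose $\vz''\in B\setminus\{\vy\}$ with $\vz''-\vy$ orthogonal to both. Strict convexity gives $\vv(\vz'')^T(\vz''-\vy)>0$, so $\vv(\vz'')$ is parallel to neither, and $\sigma(\vz)=\sigma(\vz'')=\sigma(\vz')$. Thus $\sigma$ is constant. The lemma follows because $u(\vy,\cdot)$ takes all small positive values on $B$.
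\end{proof}

\begin{lemma}\label{lm:monotone}
If $\ell=1$, then on some interval $(0,\epsilon)\subseteq J$ the function $f$ is either constant or strictly monotone.
\end{lemma}

\begin{proof}
Let $\epsilon$ be the value of $I$ at some triple $(x_0,x_0,w_0)$ with $x_0>w_0$. By contraction, each $s_0\in(0,\epsilon)$ is attained by a triple of this form. Fix $s_0$, such a triple, and its centroid. By \eqref{eq:du}, both partial derivatives of $u$ are positive near $(x_0,x_0)$. The implicit function theorem gives continuous functions $\xi(z,s)$, $\zeta(z,s)$ and $\theta(s)$, defined for $(z,s)$ near $(x_0,s_0)$ and with values near $x_0$, such that
\begin{align*}
 u(\xi(z,s),z)=u(z,\zeta(z,s))=u(\theta(s),\theta(s))=s.
\end{align*}
Let $s_1<s_2<s_3$ be close to $s_0$. For $z\in[\theta(s_1),\theta(s_3)]$, put $x=\xi(z,s_1)$ and $x'=\zeta(z,s_3)$. At the left endpoint $x=z$, so $u(x,x')=s_3$. At the right endpoint $x'=z$, so $u(x,x')=s_1$. At interior points $x<z<x'$. By the intermediate value theorem there are $x<z<x'$ with
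\begin{align*}
 u(x,z)=s_1,\qquad u(x,x')=s_2,\qquad u(z,x')=s_3.
\end{align*}
Applying \eqref{eq:chord} to these three pairs gives
\begin{align*}
 \big(p(x')-p(x)\big)f(s_2)=\big(p(z)-p(x)\big)f(s_1)+\big(p(x')-p(z)\big)f(s_3).
\end{align*}
So $f(s_2)$ is a convex combination of $f(s_1)$ and $f(s_3)$ with positive coefficients. The differences $f(s_2)-f(s_1)$, $f(s_3)-f(s_2)$ and $f(s_3)-f(s_1)$ are therefore all zero, all positive or all negative. Since $s_1<s_2<s_3$ were arbitrary, $f$ is constant, strictly increasing or strictly decreasing near $s_0$. By connectedness, the same alternative holds throughout $(0,\epsilon)$.
\end{proof}

For a triple on the line, we again write $p_i=\phi'(x_i)$, $r_i=\phi''(x_i)$ and $s=I(\mX)$.

\begin{lemma}\label{lm:smooth}
Suppose that $\ell=1$ and $f$ is strictly monotone on $(0,\epsilon)\subseteq J$. Then $\phi$ is $C^\infty$ on $\cC_*$, $f$ is $C^\infty$ on $(0,\epsilon)$, and every nonconstant $\mX\in P_y(\epsilon)$ satisfies
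\begin{align}\label{eq:second}
 E'(x_1)=f(s)\,r_1+\mu_1f'(s)(p_1-p_2)(p_1-p_3).
\end{align}
\end{lemma}

\begin{proof}
Let $x_0\in W_y(\epsilon)$, occurring without loss of generality as a first entry. The function $u(x_0,\cdot)$ takes an interval of values in $(0,\epsilon)$, and the monotone function $f$ is differentiable almost everywhere. Choose $z_1,z_2$ such that $u(x_0,z_1)$ and $u(x_0,z_2)$ are distinct points of $(0,\epsilon)$ at which $f$ is differentiable. For $x$ near $x_0$, \eqref{eq:chord} gives
\begin{align}\label{eq:system}
 E(x)-f(u(x,z_j))\,p(x)=E(z_j)-f(u(x,z_j))\,p(z_j),\qquad j=1,2.
\end{align}
This is a linear system for $(E(x),p(x))$. Its determinant is nonzero because $f$ is injective, and its coefficients are differentiable at $x_0$. So $E$ and $p$ are differentiable at $x_0$. Since $y\in W_y(\epsilon)$ for every $y$, the function $p$ is differentiable on all of $\cC_*$. The same system shows, for $k\geq1$:
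\begin{itemize}
\item[(A)] if $f$ is $C^k$ on $(0,\epsilon)$ and $\phi$ is $C^k$, then $\phi$ is $C^{k+1}$.
\end{itemize}

Next let $s_0\in(0,\epsilon)$, and choose a triple $(x,z_0,w_0)$ with distinct entries attaining $s_0$. Keep $x$ and the centroid fixed. By \eqref{eq:du}, the equation $u(x,z)=s$ defines a function $z(s)$ near $s_0$, which is $C^k$ whenever $\phi$ is. The formula
\begin{align*}
 f(s)=\frac{E(x)-E(z(s))}{p(x)-p(z(s))}
\end{align*}
shows that $f$ is differentiable at $s_0$. We may therefore differentiate
$E(x)-E(z)=f(u(x,z))(p(x)-p(z))$
with respect to $x$ at any nonconstant triple in $P_y(\epsilon)$. By \eqref{eq:du}, the result is \eqref{eq:second}.

Now solve \eqref{eq:second} for $f'(s)$ along the triples $(x,z(s),w(x,z(s)))$. Along them $E'(x_1)$ and $r_1$ are constant, and $(p_1-p_2)(p_1-p_3)\neq0$. This shows that $f$ is $C^1$, and that for $k\geq1$:
\begin{itemize}
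\item[(B)] if $f$ is $C^k$ on $(0,\epsilon)$ and $\phi$ is $C^{k+1}$, then $f$ is $C^{k+1}$ on $(0,\epsilon)$.
\end{itemize}
Both $f$ and $\phi$ are $C^1$, so alternating (A) and (B) proves that both are $C^\infty$.
\end{proof}

\begin{lemma}\label{lm:morris}
Under the hypotheses of Lemma~\ref{lm:smooth}, $(\phi,\mu)$ is exceptional, and $f''=-3af'$ on $(0,\epsilon)$, where $a$ is the constant in \eqref{eq:riccati}.
\end{lemma}

\begin{proof}
Differentiate \eqref{eq:second} in the direction $(0,1/\mu_2,-1/\mu_3)$, which fixes $x_1$ and $y$ and changes $s$ at the rate $p_2-p_3$. After division by $\mu_1$, we find that every triple with $0<s<\epsilon$ satisfies
\begin{multline}\label{eq:third}
 f'(s)\Big[\frac{r_1}{\mu_1}(p_2-p_3)+\frac{r_2}{\mu_2}(p_3-p_1)+\frac{r_3}{\mu_3}(p_1-p_2)\Big]\\
 +f''(s)(p_1-p_2)(p_1-p_3)(p_2-p_3)=0.
\end{multline}
By strict monotonicity, $f'\neq0$ on a dense subset of $(0,\epsilon)$. By strict convexity, the open set $G=\{x\in\cC_*:\phi''(x)>0\}$ is nonempty.

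Take $x_2=x_3\in G$. As $x_1$ varies, $s$ takes all small positive values, so we can choose $x_1\neq x_2$ with $s<\epsilon$ and $f'(s)\neq0$. Then \eqref{eq:third} reads
\begin{align*}
 f'(s)\,r_2\,(p_1-p_2)\Big(\frac1{\mu_3}-\frac1{\mu_2}\Big)=0.
\end{align*}
So $\mu_2=\mu_3$. Permuting the entries shows that $\mu=(\frac13,\frac13,\frac13)$.

Let $g=\phi''\circ p^{-1}$, which is smooth on $p(G)$. For triples with distinct entries, \eqref{eq:third} becomes
\begin{align}\label{eq:divided}
 3f'(s)\,g[p_1,p_2,p_3]+f''(s)=0,
\end{align}
where $g[p_1,p_2,p_3]$ is the second divided difference of $g$. Fix a sequence $s_k\downarrow0$ with $f'(s_k)\neq0$. For any $y\in G$ and all large $k$, the value $s_k$ is attained by a triple $(y-t_k,y,y+t_k)$, with $t_k\to0$. Hence
\begin{align*}
 \tfrac12g''(p(y))=-\lim_{k\to\infty}\frac{f''(s_k)}{3f'(s_k)}.
\end{align*}
The right side does not depend on $y$; call it $a$. On a component $G_0$ of $G$, we therefore have $p'=ap^2+bp+c$ for some $b$ and $c$. Suppose that $G_0$ has an endpoint $x_*$ in $\cC_*$. Then $p'(x_*)=0$, so $p(x_*)$ is a root of this polynomial. Uniqueness for the differential equation makes $p$ constant on $G_0$, which is impossible. So $G_0=\cC_*$, and $\phi$ is a Morris generator. All second divided differences of $g$ now equal $a$, and \eqref{eq:divided} gives $f''=-3af'$ on $(0,\epsilon)$.
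\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The ``if'' directions of (1)--(3) follow from Lemmas~\ref{lm:bregman} and~\ref{lm:exception}, since $I_d$ involves only visible pairs.

For the converse in (1), Lemma~\ref{lm:four} gives $F(s)=\alpha s$ near zero. Lemma~\ref{lm:continuation} with $d_0=\alpha d_\phi$ then gives $d=\alpha d_\phi$ at all visible pairs, and $\alpha>0$ because $d$ is a divergence.

For the converses in (2) and (3), recall that $F$ is continuous with $F(0)=0$. By Lemmas~\ref{lm:dimension}--\ref{lm:morris} there are two possibilities. In the first, $f$ is constant on some $(0,\epsilon)$. Then $F(s)=\alpha s$ near zero, and we conclude as in (1). In the second, $(\phi,\mu)$ is exceptional and $F'''=-3aF''$ on some $(0,\epsilon)$. Then $F(s)=\alpha s+\beta\Phi(s)$ on $[0,\epsilon)$ for some $\alpha$ and $\beta$. By Lemma~\ref{lm:exception}, we may apply Lemma~\ref{lm:continuation} with $d_0=\alpha d_\phi+\beta q_\phi$. So $d=d_0$ at all visible pairs. The link is then $\alpha s+\beta\Phi(s)$ on all of $J$, and it is nondecreasing by hypothesis.

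If $\alpha,\beta\geq0$ are not both zero, then $\alpha d_\phi+\beta q_\phi$ is positive off the diagonal and its link is strictly increasing. Extending it by $d_\phi$ to the remaining pairs gives a divergence. For any Bregman divergence, $d(\cdot,y)-d(\cdot,y')$ is affine. But $\partial_x^2q_\phi(x,y)$ is zero when $y=x$ and positive when $y\neq x$. So $d$ is not a Bregman divergence if $\beta\neq0$. This completes (3).

For (4), assume that $\rho=\mu_1/\mu_2\leq1$, and fix $\vy$. The data sets with centroid $\vy$ are the pairs $(\vy+\vv,\vy-\rho\vv)$ with $\vy+\vv\in V_\vy$. Their Jensen gap is
\begin{align*}
 j(\vv)=\mu_1\psi(\vv)+\mu_2\psi(-\rho\vv),\qquad\text{where }\psi(\vv)=d_\phi(\vy+\vv,\vy).
\end{align*}
If $\rho=1$, then $j$ is even, and we take $d(\vy+\vv,\vy)=j(\vv)^2$. If $\rho<1$, convexity gives $\psi(\rho^2\vv)\leq\rho^2\psi(\vv)$, and hence $j(-\rho\vv)\leq\rho\,j(\vv)$. In this case we take
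\begin{align*}
 d(\vy+\vv,\vy)=\frac1{\mu_1}\sum_{k=0}^\infty(-\rho)^{-k}\,j\big((-\rho)^k\vv\big)^2.
\end{align*}
The terms alternate in sign, and each is at most $\rho$ times the previous one in absolute value. So the series converges, and its sum is positive for $\vv\neq0$. Telescoping gives
\begin{align*}
 \mu_1d(\vy+\vv,\vy)+\mu_2d(\vy-\rho\vv,\vy)=j(\vv)^2.
\end{align*}
In both cases, put $d=d_\phi$ at the remaining pairs. The link is $s^2$, whereas a multiple of $d_\phi$ has a linear link.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $m_k$ be the smallest entry of $\mu^{(k)}$. We may assume that $m_k<\frac13$, so that part (1) or (2) of the theorem applies. Then $d=\alpha_kd_\phi$ at the pairs visible for $\mu^{(k)}$. Since each visible set is a neighborhood of its centroid, all $\alpha_k$ have a common value $\alpha$.

Fix $\vx\in\cC$ and $\vy\in\cC_*$, and put $\vz_k=\vy-\frac{m_k}{1-m_k}(\vx-\vy)$. By \eqref{eq:visible}, the pair $(\vz_k,\vy)$ is visible for $\mu^{(k)}$ when $k$ is large. Let $\mX_k$ have $\vx$ in a position of weight $m_k$ and $\vz_k$ in all other positions. Its centroid is $\vy$, and $I_\phi(\mu^{(k)},\mX_k)\to0$.

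Some subset of the entries of $\mu^{(k)}$ has total weight in $[\frac14,\frac34]$. Place one fixed interior point on this subset and a second on its complement. This shows that the ranges $J$ for all the $\mu^{(k)}$ contain a common interval $[0,M_0)$ with $M_0>0$. So for large $k$, $\mX_k$ has the same Jensen gap as some interior data set, and consistency gives $I_d(\mu^{(k)},\mX_k)=\alpha I_\phi(\mu^{(k)},\mX_k)$. By Lemma~\ref{lm:bregman} and the equality $d(\vz_k,\vy)=\alpha d_\phi(\vz_k,\vy)$, this reduces to $m_kd(\vx,\vy)=m_k\alpha d_\phi(\vx,\vy)$.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} shows that the ranking induced by a Jensen gap already determines the divergence. Suppose that one scores unweighted samples of a fixed size $n\geq4$ by their mean divergence from the centroid, as in centroid-based clustering \cite{bmdg}. If the score merely respects the ties of $I_\phi$, it is a constant multiple of $I_\phi$, and the divergence is the same multiple of $d_\phi$ wherever it is evaluated.

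The negative entropy is never exceptional. On three or more letters its domain has $\ell\geq2$, and on two letters it satisfies $\phi''=2+2\cosh\phi'$. So fix any input distribution with at least three letters in its support. Up to scale and at visible pairs, KL is the only divergence whose average from the output marginal orders channels as mutual information does. By contrast, squared error on the line and the Itakura--Saito divergence both have non-Bregman competitors on equally weighted triples.

The constant $\alpha$ comes from comparing data sets with different centroids. Without such comparisons, $\alpha(\vy)d_\phi(\vx,\vy)$ would be consistent for any positive function $\alpha$. We leave one question open. For $n=3$ our regularity argument uses monotonicity of the link, and we do not know whether tie-consistency alone yields the same classification of divergences, as it does for $n\geq4$.

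\end{document}
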